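# Prompt Tuning by Gradient Flow: Two Trainable Numbers Can Memorize a Dataset and Retrace Full Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Lin proved the existence of short prompts that make a constant-size Transformer memorize $n$ sequences of length $N$. We show that ordinary training can find such prompts. For every prompt length $2\le M\le 2nN$, we construct a frozen constant-size Transformer, independent of the data, on which gradient flow fits all $nN$ labels with high probability while training one number per prompt token. It uses $\tilde O(N\cdot nN/M)$ generation steps, which at $M=\sqrt{nN}$ is the budget of the existence theorem. Gradient descent, sign descent and noisy stochastic gradient descent succeed in polynomially many iterations. The phenomenon extends beyond memorization: there is a random smooth map from a square into $\mathbb R^W$ that turns two-dimensional gradient flow into approximate $W$-dimensional gradient flow, for any smooth loss. Two prompt tokens can therefore retrace full fine-tuning. Finally, we determine the price. For stable gradient descent running in polynomial time, the attainable number of bits per parameter equals the logarithm of the learning-rate decay factor, up to polylogarithmic factors in $nN$.

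## 1 Introduction

Prompt tuning adapts a frozen Transformer by training a few input vectors. Wang and Lin [2025] showed that $\tilde O(\sqrt{nN})$ such vectors can store $n$ labeled sequences of length $N$, provided that the model may generate $\tilde O(N\sqrt{nN})$ tokens. Their theorem constructs the prompt from the dataset and explicitly leaves optimization aside.

**Existence or training?** A prompt this short holds many labels in the digits of each coordinate. Its loss varies on exponentially different scales, and it is not clear that a local method can find the right digits. Vardi et al. [2021] asked the corresponding question for feed-forward networks: can standard training memorize with far fewer parameters than examples? One could try to pass all the labels through the digits of one exactly computed gradient, but such an encoding would not survive rounding, noise or a change of step size. We ask for a guarantee that holds for gradient flow itself and survives these perturbations.

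**Fewer parameters or weaker training?** Parameter-efficient tuning confines a model to a low-dimensional surface chosen before the task is known. It seems that training on this surface must miss most of what full fine-tuning does. We show that a two-dimensional surface can suffice.

**Main Contributions**

- We prove that gradient flow and three discrete methods memorize arbitrary separated datasets with prompts as short as two tokens (Theorem 3.1). Gradient descent converges linearly, and it still succeeds when each gradient coordinate is rounded to a power of two.
- We prove that tuning two numbers can follow the full fine-tuning trajectory of any smooth model, until the gradient with respect to *all* its weights is small (Theorem 4.1).
- We show that stable polynomial-time gradient descent on $M$ parameters needs a learning-rate decay of $\exp(\Omega(nN/M))/\mathrm{poly}(nN)$ in every architecture. Our construction matches the exponent up to polylogarithmic factors (Theorem 4.2).

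### 1.1 Related Works

**Theory of Data Memorization** Park et al. [2021], Vardi et al. [2021] and Yang and Yang [2026] constructed memorizing networks with sublinearly many parameters. The published gradient-based memorization theorems that we know of, including Daniely [2019] and Bombari et al. [2022], train at least as many parameters as there are labels. Bubeck et al. [2020] memorized by boosting, as we do.

**Theory of Prompt Tuning** Nakada et al. [2025] introduced the autoregressive model used here and showed that prompts can emulate networks. Hsu and Lai [2026] proved universal approximation by prompting random Transformers. Both results construct the prompt. Oymak et al. [2023] analyzed three gradient steps on a structured data model. Meyer et al. [2025] bounded prompt memory by covering arguments for Lipschitz models, and our lower bound uses a standard volume argument of the same kind. Empirically, Tan et al. [2026] measured only 0.19 stored bits per prompt parameter.

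**Gradient Descent as Computation** Abbe and Sandon [2020] and Abbe et al. [2021] designed models whose training simulates other learning algorithms. We borrow their idea of answering a timed sequence of queries through gradients. Their simulations use discrete steps and store each answer in fresh parameters. Fearnley et al. [2021] embedded computations in two-dimensional landscapes built from the problem instance, whereas our map is fixed before the loss is given. Li et al. [2018] studied training in random *linear* subspaces. We also use the fourth-moment method of Alon et al. [1996], the one-bit estimator of Plan and Vershynin [2013], and the folding maps of Telgarsky [2016].

## 2 Preliminaries

### 2.1 Transformers

We use the architecture of Wang and Lin [2025]. With $\sigma$ the entrywise ReLU, a Transformer alternates the layers

$$X\mapsto X+\sum_h W_V^{(h)}X\,\sigma\big[(W_K^{(h)}X)^\top W_Q^{(h)}X\big],\qquad X\mapsto X+W_2\,\sigma(W_1X).$$

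The input dimension $d$ and the number of classes $C\ge2$ are constants. A Transformer has *constant size* if its embedding size, hidden dimension, number of heads and depth depend only on $d$ and $C$.

### 2.2 Autoregressive Generation

The input consists of $M$ prompt tokens followed by $N$ data tokens. As in Nakada et al. [2025], each token has a content part and a fixed positional part. The token at position $j$ is $(0,x,1,j)$, where $0$ is a block of zeros and $x\in\mathbb R^d$ is a trainable embedding or a data column. Our Transformers read only the first coordinate of each trainable embedding, so we identify the prompt with a vector $\theta\in\mathbb R^M$.

A generation step appends the last output column to the input. After $K$ steps, $\hat T_{\theta,K}(X)\in\mathbb R^{C\times N}$ denotes the first $C$ coordinates of the last $N$ tokens.

### 2.3 Prompt Tuning

Let $\mathcal L=\sum_{i=1}^n\mathcal L_i$ be a nonnegative loss on $(-2,2)^M$. Put $t=2-|\theta_1|$, and let $\theta^+$ denote the next iterate.

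**Definition 2.1** (Training methods). For $\gamma>0$, we consider four methods.

1. *Gradient flow:* $\dot\theta=-\nabla\mathcal L$.
2. *Gradient descent with the damped Polyak step size:* $\theta^+=\theta-\gamma\,\mathcal L\,\nabla\mathcal L/\|\nabla\mathcal L\|_2^2$.
3. *Sign descent with a fixed schedule:* $\theta^+=\theta-2\gamma(1-\gamma)^i\operatorname{sgn}\nabla\mathcal L$ at iteration $i=0,1,\dots$, where $\operatorname{sgn}0=0$.
4. *Noisy SGD:* $\theta^+=\theta-\gamma t^2n\nabla\mathcal L_I+\gamma t\,\nu$. Here $I$ is uniform in $[n]$, and $\nu\in[-1,1]^M$ is independent centered noise, possibly zero.

Method 3 starts at $0$. The others start at any point of $[-1,1]^M$ chosen independently of the model's random seed. For gradient flow, every bound on the number of iterations is read as "in finite time".

## 3 Training Prompts for Data Memorization

Let $(X^{(i)},y^{(i)})\in[0,1]^{d\times N}\times[C]^N$, $i\in[n]$, be the dataset. We treat the columns of $\hat T_{\theta,K}(X^{(i)})$ as logits, and $\mathcal L_i$ is the sum of their $N$ cross-entropy losses. If $\mathcal L<\log2$, every label has the strictly largest logit, so the dataset is memorized exactly.

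**Assumption 3.1.** Any two input sequences differ by at least $\delta$ in some entry.

The assumptions of Wang and Lin imply this one, with $\delta/\sqrt d$ in place of $\delta$. The labels are arbitrary.

**Theorem 3.1.** *Fix $n,N$, a prompt length $2\le M\le2nN$, and $\epsilon,\delta,\rho\in(0,1/2]$. There are a constant-size Transformer, whose weights depend only on these parameters and a random seed, a number $K=\tilde O(N\cdot nN/M)$, and $\gamma_*\ge1/\mathrm{poly}$ with the following property.*

*For every dataset satisfying Assumption 3.1 and every method of Definition 2.1 with $\gamma\le\gamma_*$, with probability at least $1-\rho$, the loss is $C^2$ on $(-2,2)^M$ and training reaches $\mathcal L\le\epsilon$ within $\mathrm{poly}/\gamma$ iterations. Until then, method 2 satisfies*

$$\mathcal L(\theta^+)\le(1-\gamma/2)\,\mathcal L(\theta).$$

*Here $\mathrm{poly}$ is polynomial in $nN,1/\epsilon,1/\rho,\log(1/\delta)$, and $\tilde O$ hides powers of $\log(nN/(\epsilon\delta\rho))$.*

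The proof is in Appendix B.2. It rests on a lemma showing that descent on a few parameters can run a high-dimensional algorithm that asks only for signs of directional derivatives.

Call $F=\sum_{i=1}^nF_i$ on $\mathbb R^W$ *$B$-smooth*, with base point $w_0$, if each $F_i$ is nonnegative and $C^2$, and if $F_i(w_0)$ and all first and second partial derivatives of $F_i$ are bounded in absolute value by $B\ge1$.

**Definition 3.1** (Sign-query scheme). Partition the coordinates of $\mathbb R^W$ into blocks $j=2,\dots,M$. A scheme consists of:

- a start $w_0$, a first direction $u_0\in[-1,1]^W$, and numbers $a,\mu\in(0,1]$;
- positive integers $p,R$ and independent random *probes* $\xi_1,\dots,\xi_J\in[-1,1]^W$, where $J=pR$;
- a $C^2$ rule $\mathcal U$ with values in $[-1,1]^W$.

Round $r\in[R]$ uses the probes indexed by $I_r=\{(r-1)p+1,\dots,rp\}$ and receives *answers* $b_{kj}\in[-1,1]$. The scheme sets

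$$u_r=\mathcal U\big(w_r,(\xi_k,b_{kj})_{k\in I_r,\,j}\big)\quad(r\ge1),\qquad w_{r+1}=w_r+au_r\quad(r\ge0).$$

Let $\mathcal B_r=\{w:\|w-w_r\|_\infty\le6a\}$. A vector $v$ *descends in round $r$* if $\langle\nabla F,v\rangle\le-\mu$ throughout $\mathcal B_r$. Let $\xi_{kj}$ be $\xi_k$ with the coordinates outside block $j$ set to zero. The answers of a round are *valid* if they lie in $\{\pm1\}$, and $b_{kj}=b$ whenever $b\in\{\pm1\}$ and $b\,\xi_{kj}$ descends in that round.

**Lemma 3.1.** *Fix a scheme, $n$, $B$, $\rho\in(0,1)$ and an integer $q\ge100MJ/\rho$. Let $\mathrm{poly}$ be polynomial in $n,W,B,q,1/a,1/\mu$. Appendix A defines a random $C^2$ map $\Phi:(-2,2)^M\to\mathbb R^W$, independent of $F$, for which the following holds with some $\gamma_*\ge1/\mathrm{poly}$.*

*Let $F$ be $B$-smooth. Suppose that one of $\pm u_0$ descends in round $0$, and rename it $u_0$. Apply a method of Definition 2.1 with $\gamma\le\gamma_*$ to $F\circ\Phi$. The run divides into consecutive rounds that supply answers to the scheme, and $w_r$ is independent of the probes of round $r$. With probability at least $1-\rho$, for every $r\le R$ such that $u_0,\dots,u_{r-1}$ descend in their rounds:*

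1. *round $r$ is completed within $\mathrm{poly}/\gamma$ iterations of the start;*
2. *$\Phi(\theta)\in\mathcal B_r$ throughout round $r$;*
3. *the answers of round $r$ are valid.*

The coordinate $\theta_1$ acts as a clock. As it advances, it briefly switches on a small periodic perturbation in each other coordinate. Descent slides that coordinate to the bottom of the perturbation, which records one sign in one digit. The next perturbation has a much shorter period, so it leaves the earlier digits intact. The recorded signs define a descent direction, and advancing the clock moves the model along that direction. The loss itself therefore drives the clock.

**Remark 3.1.** Method 2 with $\gamma=\gamma_*$ still reaches loss $\epsilon$ in polynomially many iterations if each nonzero gradient coordinate is rounded to a signed power of two and each prompt coordinate is rounded to $\tilde O(nN/M)$ bits. The prompt then occupies $\tilde O(nN)$ bits, which is optimal up to logarithmic factors by counting.

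## 4 Prompt Tuning and Full Fine-Tuning

### 4.1 Two Tokens Retrace Full Fine-Tuning

Let $f(X;w)$ be a pretrained model, where $w\in\mathbb R^W$ is the change in its weights, and let $F(w)$ be its training loss. Full fine-tuning is the flow $\dot w=-\nabla F(w)$ from $w_0=0$.

**Theorem 4.1.** *Fix $n,W,B$ and $\epsilon,\rho\in(0,1/2]$, and let $\mathrm{poly}$ be polynomial in $n,W,B,1/\epsilon,1/\rho$. There are a random $C^2$ map $\Phi:(-2,2)^2\to\mathbb R^W$ and $\gamma_*\ge1/\mathrm{poly}$ with the following property. Apply a method of Definition 2.1 with $\gamma\le\gamma_*$ to $F\circ\Phi$, for any $B$-smooth $F$. With probability at least $1-\rho$:*

1. *within $\mathrm{poly}/\gamma$ iterations it reaches a point with $\|(\nabla F)(\Phi(\theta))\|_2\le\epsilon$;*
2. *until then, $\Phi(\theta)$ follows, in order and within Euclidean distance $\epsilon$, a polygonal path with*

$$w(0)=0,\qquad\|\dot w+\nabla F(w)\|_2\le\epsilon\,\|\nabla F(w)\|_2\quad\text{almost everywhere}.$$

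*Moreover, let $f$ have values in $\mathbb R^{C\times N}$ and be computed by a circuit with gates $+,-,\times,\sigma$ and constants $1,\frac12$. Then some constant-size Transformer with two prompt tokens satisfies $\hat T_{\theta,K}(X)=f(X;\Phi(\theta))$ for all $X\in[0,1]^{d\times N}$. The number $K$ is polynomial in $N$, the circuit size and the parameters above.*

Put $G=nWB$. By Grönwall's inequality, the path is within $\epsilon(e^{G\tau}-1)$ of the exact fine-tuning trajectory at time $\tau$. For convex $F$ the bound improves to $\epsilon G\tau$. The map $\Phi$ depends on neither the model nor the data. One parameter cannot suffice for $W\ge2$, because a one-parameter flow can only move forward or backward along a fixed curve. The proof is in Appendix C.1.

### 4.2 Step Sizes and Limitation

Call a step size $\eta$ *stable at $\theta$* if every logit is $\eta^{-1/2}$-Lipschitz on the ball of radius $\eta^{1/2}$ around $\theta$. This asks that $\eta$ times each diagonal entry of the tangent kernel be at most one nearby. Any smaller step size is then stable too.

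**Theorem 4.2.** *Let the logits at $nN$ positions be any differentiable function of $M$ real parameters. Suppose that, from a fixed start and for at least half of all labelings, gradient descent reaches cross-entropy loss at most $1/10$ within $T$ iterations. Suppose also that its step sizes are stable and lie in $[\eta_-,\eta_+]$, and that $\eta_-$ is stable at the last iterate. Then*

$$nN\log C\le\log2+M\log\big(1+2nNT\sqrt{\eta_+/\eta_-}\big).$$

*Conversely, for $2\le M\le2nN$ and any inputs satisfying Assumption 3.1, some constant-size Transformer meets these conditions with $T=\mathrm{poly}(nN,\log(1/\delta))$ and $\log(\eta_+/\eta_-)=\tilde O(nN/M)$.*

With a constant or polynomially decaying learning rate, stable polynomial-time training thus needs $\Omega(nN/\log(nN))$ parameters. For prompts of length $\sqrt{nN}$, the necessary and sufficient decay is $\exp(\tilde\Theta(\sqrt{nN}))$. The proof is in Appendix C.2.

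## 5 Conclusion

On a suitable frozen Transformer, the short prompts promised by expressivity theory can be reached by gradient flow. Two trainable numbers can even reproduce full fine-tuning. For stable polynomial-time gradient descent, attainable memory is governed by the number of parameters times the logarithm of the learning-rate range.

**Limitations:** Our backbones are designed, use ReLU attention and large weights, and generate continuous tokens in exact arithmetic. We make no claim about Gaussian or pretrained backbones. The iteration bounds are polynomials of high degree. We answer the question of Vardi et al. only for models in which a constant-size part stays frozen.

# Appendix

## A Construction of the Map $\Phi$

Write $\|v\|_{\mathbb Z}$ for the distance from $v$ to the nearest integer. Let $\chi(x)=6\bar x^5-15\bar x^4+10\bar x^3$, where $\bar x=\sigma(x)-\sigma(x-1)$. This is a $C^2$ step from $0$ to $1$, with $\chi'(x)=30x^2(1-x)^2\le2$ on $[0,1]$. Put $G=nWB$, so that $\|\nabla F\|_1\le G$.

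**The clock.** With $t=2-|\theta_1|$, define

$$s=\sum_{k=0}^{J+3}\sigma(1-q^kt)^3 .$$

It vanishes for $|\theta_1|\le1$. Summing geometric series gives $|ds/dt|\le4/t$ and $|d^2s/dt^2|\le7/t^2$. When $t\le1$ and $s\le J+1$,

$$q^{-s-2}\le t\le q^{1-s},\qquad\text{and}\qquad |ds/dt|\ge\frac1{4qt}\ \text{ if }t\le\tfrac34. \tag{A.1}$$

For the first claim, $q^{-k-1}<t\le q^{-k}$ implies $\min(k,J+4)-1\le s\le k+1$. For the second, use the term with $q^kt\in(\frac1{2q},\frac12]$, or the term $k=0$ if $t>\frac12$.

*Slot $k$* is the region $k\le s<k+1$. *Round $r\ge1$* is the union of the slots in $I_r$, and round $0$ is the region $s<1$.

**Writing and reading.** For $k\in[J]$, draw $\omega_k$ uniformly from $\{i/q:0\le i<q\}$ and $\vartheta_k$ uniformly from $\{\frac18+\frac i{4q}:0\le i<q\}$, all independently. For $j\ge2$, set

$$v_{kj}=\Lambda q^k\theta_j+\omega_k,\qquad h(v)=\chi\Big(\frac{\|v\|_{\mathbb Z}-1/q}{1/2-2/q}\Big),\qquad b_{kj}=2\chi\big(q(\|v_{kj}\|_{\mathbb Z}-\vartheta_k)\big)-1.$$

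The function $h$ is constant on *plateaus* of radius $1/q$ around the points of $\frac12\mathbb Z$. Also, $|h'(v)|\ge q^{-2}$ when $2/q\le\|v\|_{\mathbb Z}\le1/2-2/q$.

**The map.** Let $\varsigma$ be $\theta_1$ clipped to $[-1,1]$. Define $u_1,\dots,u_R$ by running the scheme from $w_1=w_0+a\varsigma u_0$ with the answers $b_{kj}$. Put

$$A_0=\chi\big(\tfrac12+\tfrac{\theta_1}3\big)-\tfrac12+\tfrac\varsigma2\,\chi\big(\tfrac s{2p+2}\big),\qquad A_r=\chi\big(\tfrac{s-2-rp}{2p}\big)\quad(r\ge1).$$

Let $\beta(x)=\chi(5x-1)\chi(4-5x)$. It is supported on $[\frac15,\frac45]$, equals $1$ on $[\frac25,\frac35]$, and has $|\beta'|\le10$. Finally, define

$$\Phi(\theta)=w_0+a\sum_{r=0}^RA_ru_r+\kappa\sum_{k=1}^J\beta(s-k)\sum_{j=2}^Mh(v_{kj})\,\xi_{kj}. \tag{A.2}$$

This map is $C^2$. Indeed, $h$ and $b_{kj}$ are constant near the corners of $\|\cdot\|_{\mathbb Z}$, and $\varsigma$ matters only where it equals $\operatorname{sgn}\theta_1$.

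**The constants.** For $\theta_1\ge-1$ and $s\le J+1$, the derivatives in $\theta_1$ satisfy

$$0\le A_r'\le\frac4t,\qquad\sum_rA_r'\ge\frac{c_0}{p^3qt}, \tag{A.3}$$

for an absolute constant $c_0\in(0,1]$. The lower bound has three cases.

- If $\theta_1\le5/4$, use the first term of $A_0$.
- If $\theta_1\ge5/4$ and $s\le2+3p/2$, then $s/(2p+2)\in[\frac1{256p},\frac78]$. Use the last term of $A_0$ and (A.1).
- Otherwise, some $A_r$ with $r\ge1$ has its argument in $[\frac14,\frac34]$. Use (A.1) again.

We choose

$$\kappa=\frac{c_0a\mu}{80p^3qG},\qquad\Lambda=\frac{20Gq^5}{\kappa\mu},\qquad\gamma_0=\frac1{100\Lambda q^2}.$$

## B Proofs of Section 3

### B.1 Proof of Lemma 3.1

Changing the signs of both $\theta_1$ and $u_0$ leaves (A.2) unchanged. We may therefore assume that the original $u_0$ descends. Write $\mathcal L=F\circ\Phi$.

**Step 1: Admissible steps.** Call a step $\theta^+=\theta-\Delta+\zeta$ *admissible* if:

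- (a) $\operatorname{sgn}\Delta_j=\operatorname{sgn}\partial_j\mathcal L(\theta)$ for all $j$;
- (b) $|\Delta_j|\ge|\Delta_1|/4$ whenever $|\partial_j\mathcal L(\theta)|\ge|\partial_1\mathcal L(\theta)|$;
- (c) $\|\Delta\|_2\le\gamma_0t$ and $\|\zeta\|_2\le\gamma_0|\Delta_1|$.

Call a method *local* if $\theta^+$ depends only on the past, independent randomness, and the functions $\mathcal L_i$ on the ball of radius $2\gamma_0t$ around $\theta$. On this ball, $s$ varies by less than $1/100$. Steps 2–5 treat any local method for as long as its steps are admissible. Step 6 applies them to Definition 2.1.

**Step 2: Two unlikely events.** The offset $\omega_k$ and the probe $\xi_k$ affect $\Phi$ only where $s>k+1/5$. The thresholds $\vartheta_k$, $k\in I_r$, affect it only where $s>rp+2$. By locality, the first iterate with $s\ge k$ is independent of $\omega_k$. Likewise, the first iterate after round $r$ is independent of the thresholds of round $r$.

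Define the answers of round $r$ to be the values $b_{kj}$ at that iterate. Then $w_r$ is independent of the probes of round $r$. We exclude the following events for all $k,j$.

- On entry to slot $k$, $v_{kj}$ is within $3/q$ of $\frac12\mathbb Z$. This has probability at most $14/q$.
- On leaving the round containing $k$, $\|v_{kj}\|_{\mathbb Z}$ is within $4/q$ of $\vartheta_k$. This has probability at most $33/q$.

Their total probability is at most $47MJ/q\le\rho/2$.

**Step 3: The clock advances and old answers persist.** Consider iterates in rounds $r\le R$ for which $u_0,\dots,u_{r-1}$ descend. We prove the following by induction on the iterates.

(I) *The coordinate $\theta_1$ has increased at every step. For each $k$ in a completed round, $v_{kj}$ has moved by at most $2/q$ since that round ended.*

Assume (I) up to an iterate in round $r$ and slot $k$. By Step 2, every answer of a completed round equals its recorded value $\pm1$. It remains so if its phase is perturbed by at most $1/q$. The coefficients $A_{r'}$ with $r'\ge\max(r,1)$ vanish nearby, and those with $r'\le r-4$ equal $1$. Since $|A_0|\le1$ and $\kappa\le a$,

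$$\|\Phi(\theta)-w_{r'}\|_\infty\le5a\qquad\text{for }\max(0,r-3)\le r'\le r. \tag{B.1}$$

For $j\ge2$, the derivative $\partial_j\mathcal L$ is zero in round $0$, and otherwise

$$\partial_j\mathcal L=\kappa\Lambda q^k\,\beta(s-k)\,h'(v_{kj})\,\langle\nabla F(\Phi),\xi_{kj}\rangle. \tag{B.2}$$

At most three of the derivatives $A'_{r'}$ are nonzero. For each of them, (B.1) gives $\langle\nabla F(\Phi),u_{r'}\rangle\le-\mu$. The last term of (A.2) contributes at most $40\kappa G/t$ to $|\partial_1\mathcal L|$. By (A.3) and the choice of $\kappa$,

$$\frac{c_0a\mu}{2p^3qt}\le-\partial_1\mathcal L\le\frac{20G}t. \tag{B.3}$$

The next step therefore increases $\theta_1$, by an amount between $|\Delta_1|/2$ and $2|\Delta_1|$.

In slot $k$ we have $t\le q^{1-k}$, so the steps of that slot satisfy $\sum|\Delta_1|\le2q^{1-k}$. By (c), one step changes $v_{kj}$ by at most $2\Lambda q\gamma_0=1/(50q)$. All the errors $\zeta$ of the slot together also contribute at most $1/(50q)$.

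On a plateau, $\Delta_j=0$ by (a) and (B.2). Hence $v_{kj}$ cannot reach the center of a plateau from outside it. In particular, $v_{kj}$ stays within distance $1$ of its entry value during slot $k$.

Slot $k$ thus displaces an earlier phase $v_{k'j}$ by at most $q^{k'-k}$. Since $\sum_{k>k'}q^{k'-k}\le2/q$, statement (I) holds at the next iterate. These displacements, together with the errors of round $0$, also keep $|\theta_j|<3/2$ for $j\ge2$.

**Step 4: The answers are valid.** Suppose that $\xi_{kj}$ descends in its round. On entry to slot $k$, the phase $v=v_{kj}$ lies more than $3/q$ from $\frac12\mathbb Z$. By Step 3, it stays between the same two consecutive points of $\frac12\mathbb Z$ during the slot. By (a) and (B.2), the terms $\Delta_j$ never decrease $\|v\|_{\mathbb Z}$. So $\|v\|_{\mathbb Z}\ge2/q$ throughout the slot.

Assume, for a contradiction, that $\|v\|_{\mathbb Z}\le1/2-2/q$ at every iterate with $s-k\in[\frac25,\frac35]$. At those iterates, (A.1), (B.2) and (B.3) give

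$$|\partial_j\mathcal L|\ge\kappa\Lambda q^{k-2}\mu=20Gq^{k+3}\ge|\partial_1\mathcal L|.$$

Their steps increase $s$ by at least $1/6$ in total, and $|ds/dt|\le4q^{k+3}$. Therefore $\sum|\Delta_1|\ge q^{-k-3}/48$. By (b), $\|v\|_{\mathbb Z}$ increases by at least $\Lambda q^{-3}/192-1/(50q)>1$, which is impossible.

So $\|v\|_{\mathbb Z}$ exceeds $1/2-2/q$ at some time. It is at least $1/2-3/q$ when the slot ends, and at least $1/2-5/q>\vartheta_k+1/q$ afterwards. Thus $b_{kj}=1$. If $-\xi_{kj}$ descends, the symmetric argument gives $\|v\|_{\mathbb Z}\le5/q<\vartheta_k$, so $b_{kj}=-1$.

**Step 5: Local bounds.** Within distance $\gamma_0t$ of an iterate, the recorded answers are constant. Only the current slot contributes to the last term of (A.2), and its frequency satisfies $\Lambda q^k\le\Lambda q/t$. Also, $F(w_r)\le F(w_0)$. Hence there is a number $\Gamma$ with $1/\gamma_0\le\Gamma\le\mathrm{poly}$ such that every iterate satisfies

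$$\mathcal L\le\Gamma,\qquad|\partial_1\mathcal L|\ge\frac1{\Gamma t}, \tag{B.4}$$

and, on the ball of radius $t/\Gamma$ around it,

$$\|D\Phi\|,\ \|\nabla\mathcal L_i\|,\ \|\nabla\mathcal L\|\le\frac\Gamma t,\qquad\|\nabla^2\mathcal L\|\le\frac\Gamma{t^2}. \tag{B.5}$$

Increasing $\theta_1$ by $t/\Gamma^2$ would lower the nonnegative loss by at least $1/(2\Gamma^3)$. So $\mathcal L\ge1/(2\Gamma^3)$ as well.

**Step 6: The four methods.** We show that each method takes an admissible step from any iterate satisfying these bounds.

*Polyak steps.* Let $\gamma\le\Gamma^{-5}$. Then $\|\Delta\|_2\le\gamma\Gamma^2t$ and $|\Delta_1|\ge\gamma t/(2\Gamma^6)$. The step is admissible with $\zeta=0$, and Taylor's theorem gives

$$\mathcal L(\theta^+)\le\mathcal L-\gamma\mathcal L+\tfrac12\gamma^2\Gamma^3\mathcal L^2\le(1-\gamma/2)\mathcal L. \tag{B.6}$$

*Sign descent.* By induction, $t=2(1-\gamma)^i$ at iteration $i$. So $\Delta=\gamma t\operatorname{sgn}\nabla\mathcal L$, which is admissible for $\gamma\le\gamma_0/\sqrt M$.

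*Gradient flow.* Treat a time interval of length $\alpha t^2$ as one step, and put $\Delta=\alpha t^2\nabla\mathcal L(\theta)$. For $\alpha\le\Gamma^{-4}$, the flow stays in the ball of (B.5), and $\|\zeta\|_2\le\alpha^2\Gamma^2t$. Since $|\Delta_1|\ge\alpha t/\Gamma$, the step is admissible.

*Noisy SGD.* Treat $Q=\lfloor\alpha/\gamma\rfloor$ updates as one step, and put $\Delta=Q\gamma t^2\nabla\mathcal L(\theta)$. Each update has length at most $\gamma t\cdot\mathrm{poly}$, so for small $\alpha$ the whole group stays in the ball of (B.5). The variation of the drift contributes at most $\alpha^2t\cdot\mathrm{poly}$ to $\zeta$. The rest is a martingale sum. By the Azuma–Hoeffding inequality, its norm is at most $\sqrt{\alpha\gamma\log(2M/\rho')}\,t\cdot\mathrm{poly}$, except with probability $\rho'$. Choosing first $\alpha$, then $\rho'$, then $\gamma_*$ inverse-polynomially small makes the step admissible.

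For the last two methods, we define a grouped step to stop if it leaves the ball, which makes them local. We also take $\alpha$ so small that $\Phi$ moves by at most $a$ within a step. Then (B.1) gives assertion 2 at intermediate times too.

Each step increases $\theta_1$ by at least $\gamma t/\mathrm{poly}$, or by $\alpha t/\mathrm{poly}$ for a grouped step. Since $t\ge q^{-J-3}$ through round $R$, assertion 1 follows. The number of SGD groups is at most $\mathrm{poly}/\alpha$, independently of $\gamma$. We can therefore choose $\rho'$ to make their total failure probability at most $\rho/2$. $\square$

### B.2 Proof of Theorem 3.1

An *item* is a pair consisting of a sequence and a position in it. We apply Lemma 3.1 to the cross-entropy $F$ on the space of all logits, so $W=nNC$. Let $\ell=\log(nN/(\epsilon\delta\rho))$ and set

$$p=\lceil c\ell\rceil,\quad m=p+\Big\lceil\frac{22nN}M\Big\rceil,\quad\lambda=\frac1{\sqrt{12mC}},\quad a=\frac\lambda{360p},\quad\mu=\frac{\lambda\epsilon}{64p^2M},$$

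$$R=1+\Big\lceil\frac{16p^2}{a\lambda}\log\frac{4pnN}\epsilon\Big\rceil=O(mp^4).$$

For a large enough constant $c$, we have $p\ge2+\log C$, $We^{-p}\le\mu$, and $MR(13/16)^p\le\rho/8$. Let $q\ge200MJ/\rho$ be a sufficiently large prime of polynomial size.

**Step 1: Keys and blocks.** Draw $\omega_0$ uniformly from $\{i/q:0\le i<q\}$, and replace each input entry $x$ by $\lfloor x/\delta+\omega_0\rfloor$. Written with a fixed number of bits per entry, distinct sequences become distinct bit strings $(z_i)$ of length $O(N\ell)$. Except with probability $dnN/q$, every $x/\delta+\omega_0$ has fractional part at most $1-1/q$, as Lemma D.2 requires.

Draw $\alpha$ uniformly from $\mathbb F_q$. Give position $l$ of a sequence the *key* $l\alpha+\sum_{i\ge1}z_i\alpha^{i+1}$. For each class $y$, assign the value $\mathrm{key}+y$ to the corresponding logit. These $W$ values are distinct polynomials in $\alpha$ of degree $O(N\ell)$. They are therefore distinct field elements, except with probability $O(W^2N\ell/q)$. We take $q$ large enough that these two failure probabilities sum to at most $\rho/4$.

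Let $g_0$ be a uniformly random polynomial of degree less than $p$ over $\mathbb F_q$. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$, and put each item in block $2+(g_0(\mathrm{key})\bmod(M-1))$. The assignments are $p$-wise independent, and each block has probability at most $4/M$. A given block receives $m$ or more items with probability at most

$$\binom{nN}p(4/M)^p\Big/\binom mp\le\Big(\frac{4e\,nN}{Mm}\Big)^p\le2^{-p}.$$

Except with probability $\rho/8$, every block has at most $m$ items. Condition on these outcomes.

**Step 2: The scheme.** For each item, $w_0$ has logits $(p,0,\dots,0)$ and $u_0$ has entries $(-1,0,\dots,0)$. Then $F$ is $2pN$-smooth.

If all labels equal $1$, the initial loss is at most $2We^{-p}\le\epsilon$, and we are done. Otherwise, $\langle\nabla F,u_0\rangle\le2We^{-p}-1\le-\mu$ on $\mathcal B_0$, so $u_0$ descends.

For independent uniform polynomials $g_k$ of degree at most three, let $\xi_k$ have entries $2g_k(\mathrm{key}+y)/(q-1)-1$. These entries are four-wise independent and centered, with variance at least $1/3$. Use the rule

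$$u_r=\frac1{3p}\sum_{k\in I_r}\sum_jb_{kj}\xi_{kj}+\frac23\psi(w_r),$$

where $\psi$ acts on the logits $z$ of each item by

$$\psi(z)_y=1-\prod_{y'}\big(1-\chi(z_{y'}-z_y-p)\big).$$

Thus $\psi(z)_y=0$ if $z_y$ is within $p$ of the largest logit, and $\psi(z)_y=1$ if the gap is at least $p+1$.

In a round $r\ge1$, the largest logit of an item rises by at most $a/3$. A logit with gap at least $p+1$ rises by at least $a/3$, and any other gap grows by at most $2a/3$. So all gaps in every $w_r$ are at most $p+2$, and each item has loss $x\le2p$. Its gradient has $\ell_1$ norm $2(1-e^{-x})\ge2x/(1+x)\ge x/(2p)$. Hence

$$\Sigma:=\|\nabla F(w_r)\|_1\ge F(w_r)/(2p). \tag{B.7}$$

**Step 3: Every round makes progress.** Let $\nabla_j$ be the part of $\nabla F(w_r)$ in block $j$. Put $\Sigma_j=\|\nabla_j\|_1$ and $c_{kj}=\langle\nabla_j,\xi_k\rangle$.

The probes of round $r$ are independent of $w_r$. Conditionally on $w_r$, we have $\mathbb E c_{kj}^2\ge\|\nabla_j\|_2^2/3$ and $\mathbb E c_{kj}^4\le3(\mathbb E c_{kj}^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/16$,

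$$|c_{kj}|\ge\|\nabla_j\|_2/\sqrt{12}\ge\lambda\Sigma_j.$$

Except with probability $MR(13/16)^p\le\rho/8$, every block has such a probe in every round.

On $\mathcal B_r$, each softmax probability is within a factor $e^{12a}$ of its value at $w_r$. The gradient coordinate of the true class is minus the sum of the other probabilities. Therefore every coordinate of $\nabla F$ changes by a relative error of at most $18a$. Similarly, $F\le2F(w_r)$ on $\mathcal B_r$.

A valid answer thus equals $-\operatorname{sgn}c_{kj}$ whenever $|c_{kj}|\ge18a\Sigma_j+\mu$. In all cases,

$$b_{kj}c_{kj}\le-|c_{kj}|+36a\Sigma_j+2\mu.$$

Also, $\langle\nabla F(w_r),\psi(w_r)\rangle\le We^{-p}\le\mu$, because $\psi$ is nonnegative and supported on classes of probability at most $e^{-p}$. Summing these bounds, and adding $18a\Sigma$ for the variation over $\mathcal B_r$, we obtain

$$\langle\nabla F,u_r\rangle\le-\frac{\lambda\Sigma}{3p}+30a\Sigma+2M\mu=-\frac{\lambda\Sigma}{4p}+2M\mu\qquad\text{on }\mathcal B_r.$$

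If $F(w_r)>\epsilon/2$, then (B.7) makes the right side at most $-\lambda\Sigma/(8p)\le-\mu$. So $u_r$ descends, and

$$F(w_{r+1})\le\Big(1-\frac{a\lambda}{16p^2}\Big)F(w_r).$$

Apply Lemma 3.1 with failure probability $\rho/2$ and induct on the rounds. Since $F(w_1)\le2pnN$, the run reaches a round $r\le R$ with $F(w_r)\le\epsilon/2$. In that round, $\mathcal L\le\epsilon$. The total failure probability is at most $\rho$, and (B.6) gives the linear rate.

**Step 4: The Transformer.** Store all random choices as the bits of one integer constant. The following fixed program uses the routines of Lemma D.2.

It reads the data tokens and computes the common part of their keys in $O(N\ell^2)$ steps. It reads $\theta_1$ and computes $s$ in $O(J)$ steps. For each position, it reloads the random integer, computes the key and the block $j$, and reads $\theta_j$.

The $C$ coordinates of (A.2) for that item depend only on the seed, the key, $\theta_1$ and $\theta_j$. They are accumulated in one loop over $k\in[J]$, using $O(C)$ registers and $O(\log q)$ steps per value of $k$.

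Every position takes the same number of steps, so the $N$ results lie at known addresses. The last $N$ steps copy them to the output registers. By Lemma D.1, a constant-size Transformer executes this program, with

$$K=O(NJ\ell)=\tilde O(N\cdot nN/M).$$

Its loss equals $F\circ\Phi$ on all of $(-2,2)^M$. $\square$

*Proof of Remark 3.1.* Multiplying gradient coordinates by factors in $[\frac12,2]$ preserves (a) and (b), and changes the step bounds by constant factors. Since $|\Delta_1|\ge q^{-J-3}/\mathrm{poly}$, rounding the iterate to $O(J\ell)=\tilde O(nN/M)$ bits is an error allowed by (c). $\square$

## C Proofs of Section 4

### C.1 Proof of Theorem 4.1

The number $G=nWB$ bounds $F(0)$, $\|\nabla F\|_2$ and $\|\nabla^2F\|_2$. Use one block, and set

$$\alpha=\frac{\epsilon\rho}{100W^2},\qquad\mu=\frac{\alpha\epsilon}2,\qquad a=\frac\mu{6G\sqrt W},\qquad R=2+\Big\lceil\frac{4GW}{a\epsilon}\Big\rceil.$$

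Then $\|\nabla F-\nabla F(w_r)\|_2\le\mu$ on $\mathcal B_r$. If $\|\nabla F(0)\|_2\le\epsilon/2$, both assertions hold at the start. Assume otherwise.

Draw $U_k$ independently and uniformly from the unit sphere. Obtain $\xi_k$ by truncating its coordinates toward zero to dyadic rationals, with $\|\xi_k-U_k\|_2\le\alpha$. Draw $u_0$ in the same way, and use the rule $u_r=\frac1p\sum_{k\in I_r}b_k\xi_k$.

For every unit vector $g$, rotational invariance and the density of a spherical coordinate give

$$\mathbb E\big[\operatorname{sgn}\langle g,U\rangle\,U\big]=c_Wg,\qquad\Pr\big[|\langle g,U\rangle|\le3\alpha\big]\le3\alpha\sqrt W,$$

where $c_W=\mathbb E|\langle g,U\rangle|\ge1/W$.

Suppose that $n_r:=\|\nabla F(w_r)\|_2>\epsilon/2$, and put $g=\nabla F(w_r)/n_r$. If $|\langle g,U_k\rangle|>3\alpha$, then $-\operatorname{sgn}\langle g,U_k\rangle\,\xi_k$ descends, because $2\alpha n_r-\mu\ge\mu$. In particular, one of $\pm u_0$ descends, except with probability $\rho/4$.

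Take $p$ polynomially large. By Hoeffding's inequality, except with probability $\rho/4$, two statements hold in every such round $r\ge1$:

- the average of $\operatorname{sgn}\langle g,U_k\rangle\,U_k$ is within $\alpha$ of $c_Wg$;
- at most a fraction $4\alpha\sqrt W$ of the probes have $|\langle g,U_k\rangle|\le3\alpha$.

Valid answers then give

$$\|u_r+c_Wg\|_2\le2\alpha+8\alpha\sqrt W\le c_W\epsilon/10. \tag{C.1}$$

Hence $\langle\nabla F,u_r\rangle\le-c_W\epsilon/4\le-\mu$ on $\mathcal B_r$. So $u_r$ descends, and the round lowers $F$ by at least $a\epsilon/(4W)$.

Apply Lemma 3.1 with failure probability $\rho/2$. Since $F\ge0$, the run reaches a round $r_*\le R$ with $n_{r_*}\le\epsilon/2$. Take the first such round. This proves assertion 1.

For assertion 2, join the points $w_r-w_1$ for $1\le r\le r_*$, and traverse segment $r$ with velocity $n_ru_r/c_W$. This segment lies in $\mathcal B_r$. By (C.1),

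$$\|\dot w+\nabla F(w)\|_2\le n_r\epsilon/10+\mu\le\epsilon\|\nabla F(w)\|_2.$$

During round $r$, $\Phi(\theta)$ is within $8a\sqrt W\le\epsilon$ of every point of segment $r$. During rounds $0$ and $r_*$, it is within the same distance of the first and last point of the path, respectively.

Finally, by (A.2) and Lemma D.2, $f(X;\Phi(\theta))$ has a polynomial-size circuit with a fixed number of real constants. Store its description in one integer. A fixed program decodes each gate, reads its operands from the tokens that hold them, and evaluates it. We pad every gate to the same number of steps, so all addresses can be written into the description. The program ends by copying the $N$ output columns, as in Appendix B.2. Lemma D.1 completes the proof. $\square$

### C.2 Proof of Theorem 4.2

The gradient of the cross-entropy with respect to the logits has $\ell_1$ norm at most $2nN$. A stable step therefore has length at most $2nN\sqrt{\eta_+}$. All successful runs end within $2nNT\sqrt{\eta_+}$ of the start.

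If the loss is at most $1/10$, every correct logit exceeds its competitors by more than $2$, since $e^{1/10}-1<e^{-2}$. Within distance $\sqrt{\eta_-}$ of the last iterate, each logit changes by at most $1$. So the predicted labels are constant on this ball, and the balls of different labelings are disjoint. Comparing volumes gives

$$\tfrac12C^{nN}\le\big(1+2nNT\sqrt{\eta_+/\eta_-}\big)^M.$$

For the converse, use method 2 in Theorem 3.1 with $\epsilon=1/10$, $\rho=1/2$ and $\gamma=\gamma_*\le\Gamma^{-5}$. By averaging, some seed succeeds on at least half of the labelings. By Step 5 of Appendix B.1, the step sizes lie in $[\gamma t^2/(2\Gamma^5),\,t^2/\Gamma^2]$. By (B.5), every step size up to $t^2/\Gamma^2$ is stable, including at the last iterate. Since $q^{-J-3}\le t\le2$, we obtain $\log(\eta_+/\eta_-)=O(J\log q+\log(\Gamma/\gamma))=\tilde O(nN/M)$. $\square$

## D Supporting Lemmas

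A *program* has a fixed number of lines, real registers and real constants. A line performs a fixed number of the following operations: addition, subtraction, multiplication, ReLU, reading a coordinate of the token at an integer address, and jumping if an integer register is zero.

**Lemma D.1.** *Consider a family of runs of a program in which all values are uniformly bounded. A Transformer, whose size depends only on $d$ and the program text, executes these runs with one line per generated token.*

*Proof.* Split the zero block of a token into registers, indicators for the current line, and scratch coordinates. Store the indicator of the first line as its complement, so that the last data token is a valid initial state. We evaluate one operation at a time into fresh scratch coordinates of the last column. No other coordinates change before the final layer.

Feed-forward layers perform affine operations and ReLUs, using the constant coordinate and $x=\sigma(x)-\sigma(-x)$. The zero test on an integer $x$ is $\sigma(1-|x|)$.

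Let $S\ge1$ bound all values. For an integer address $i$, a key position $j$ and $0\le x\le S$, put $D=S(i-j)$. Then

$$\sigma(D+x)-2\sigma(D)+\sigma(D-x)=x\cdot\mathbf 1[i=j].$$

Each argument of $\sigma$ is bilinear in the query and key tokens. Three heads therefore return $x$ times a chosen coordinate of token $i$, whatever the other tokens hold in their scratch coordinates. Taking $x=1$ performs a read. Taking $i$ to be the token's own position, and applying this to $\sigma(x)$ and $\sigma(-x)$, performs a multiplication.

Evaluate all lines and multiply each result by its line indicator, using the indicator as $x$. Inactive lines then contribute exactly zero. The final feed-forward layer writes the new registers and indicators, increments the position and clears the scratch coordinates. $\square$

**Lemma D.2.** *Fixed programs compute the following exactly.*

1. *The successive bits of a stored integer, in $O(1)$ steps per bit.*
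2. *The bits of $\lfloor x\rfloor$ in $O(b)$ steps, if $0\le x<2^b$ has fractional part at most $1-1/q$. Remainders of $b$-bit integers also take $O(b)$ steps.*
3. *The value $\|x\|_{\mathbb Z}$ in $O(b)$ steps, for every real $x$ with $|x|\le2^b$.*
4. *The successive values $\|\Lambda q^k\theta_j+\omega_k\|_{\mathbb Z}$, for every $|\theta_j|\le2$, in $O(\log q)$ steps each after $O(\log\Lambda)$ initial steps.*

*Proof.* The expression $\sigma(q(x-z)+1)-\sigma(q(x-z))$ equals $\mathbf 1[x\ge z]$ unless $z-1/q<x<z$. Repeated comparison and subtraction prove assertions 1 and 2.

For assertion 3, replace $x$ by $|x|$, and then by $|x-2^i|$ for $i=b-1,\dots,0$. Each replacement preserves $\|x\|_{\mathbb Z}$. At the end, $x\in[0,1]$ and $\|x\|_{\mathbb Z}=\frac12-|x-\frac12|$.

For assertion 4, let $v=\Lambda q^{k-1}\theta_j$. Maintain $x=\|v\|_{\mathbb Z}$ and $z=\frac14-\|v-\frac14\|_{\mathbb Z}$, initialized by assertion 3. Modulo $1$, we have $v\equiv x$ if $z\ge0$, and $v\equiv-x$ if $z\le0$.

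The function $\varphi(x)=\|qx+\omega\|_{\mathbb Z}$ satisfies $|\varphi(x)-\varphi(-x)|\le q\|2x\|_{\mathbb Z}=2q|z|$. Hence

$$\|qv+\omega\|_{\mathbb Z}=\varphi(-x)+\operatorname{clip}\big(\varphi(x)-\varphi(-x);\,2q\sigma(z)\big),$$

where $\operatorname{clip}(y;r)=\sigma(y+r)-\sigma(y-r)-r$. Taking $\omega=\omega_k$ gives the required value. Taking $\omega=0$ and $\omega=-\frac14$ updates $x$ and $z$. Each evaluation costs $O(\log q)$ steps by assertion 3. $\square$
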